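# Exactly Optimal Robust Quickest Change Detection with Arbitrary Experiment Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change is to be detected by performing at most one of $m$ experiments in each time slot. Each experiment has a budget on its pre-change frequency of use, and its unknown post-change law lies in a family with a least favorable member. A first-order optimal algorithm is known for fixed budgets and a vanishing false alarm rate. It is shown here that a CUSUM algorithm that draws its experiment according to the current value of its statistic is exactly minimax, for every false alarm constraint and every budget vector. The minimax delay is then evaluated uniformly in the budgets. As long as one budget stays bounded away from zero, it equals an explicit integral up to an additive constant, and a closed-form algorithm achieves this accuracy.

## I. Introduction

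In quickest change detection (QCD), the law of a sequence of observations changes at an unknown time, and an alarm must be raised soon afterwards while false alarms are kept rare. For one experiment with known laws, Page's CUSUM algorithm [1] is optimal under Lorden's criterion, both asymptotically [2] and exactly [3], [4]. Unnikrishnan, Veeravalli and Meyn [5] showed that it remains exactly minimax over a family with a least favorable law (LFL) when it is designed for that law. We call this the robust CUSUM (RCUSUM) algorithm.

Observation costs lead to sampling control. Average sampling rate constraints for Brownian motion were studied in [6], [7]. In discrete time, first-order optimal on-off control was obtained in [8] and made robust in [9]. Vanishing sampling rates for a single experiment and a transient change were treated in [10].

For several experiments, Ren et al. [11], [12] switch the observation mode at thresholds on the CUSUM statistic and prove asymptotic optimality. Without budgets, controlled sensing has been solved to first order in [13], and a multi-stream problem to second order in [14]. Lubenia and Banerjee [15] introduced one budget per experiment. Their algorithm is within a constant of the CUSUM algorithm for the best experiment, but their converse over all policies is of first order.

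Our starting point is their robust extension [16]. Let $\gamma$ be the required average run length to false alarm and $\beta_i$ the budget of experiment $i$. Let $I_1\le\dots\le I_m$ be the Kullback–Leibler divergences of the LFLs from the pre-change laws. The main theorem of [16] states that, for fixed budgets, their $m$E-RCUSUM algorithm attains the minimax delay $(1+o(1))\log\gamma/I_m$ as $\gamma\to\infty$.

We strengthen this theorem in two ways. First, we obtain exact optimality for all $\gamma>1$ and all budgets (Theorem 4). Second, we evaluate the minimax delay $W^*$ without fixing the budgets (Theorem 5). With $t_0=\min\{\gamma,1/\max_i\beta_i\}$,

$$
W^*=\int_{\log t_0}^{\log\gamma}\frac{dx}{\max\{I_i:\beta_i\ge e^{-x}\}}+T+O(1+\log t_0),\tag{1}
$$

where the implied constant depends on neither $\gamma$ nor the budgets. The term $T$ is of order $t_0$ and is the value of a sequential testing problem. For fixed budgets, (1) gives $\log\gamma/I_m+O(1)$.

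To interpret the integral, think of a cheap screening test backed by a rarely affordable laboratory assay. Before the change, the log-likelihood ratio climbs to level $x$ with probability about $e^{-x}$. The assay therefore becomes affordable at level $\log(1/\beta_i)$, and the evidence below that level has to come from the screening test.

Our proofs use several known ideas. Lemma 1 is the inequality of Moustakides [3] in controlled form. Treating the multiplier of a forward-looking constraint as a state variable comes from recursive contracts [17], and occupation measures come from constrained Markov decision processes [18]. Spaced sequential tests appear in [6], [8], and multi-level switching in [10], [12]. A different linear formulation was recently used for Pollak's criterion without control [19].

Section II states the problem, Section III gives the algorithms and an example, Section IV proves the results, and Section V concludes.

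## II. Problem Formulation

In slot $n\ge1$, the decision-maker chooses $a_n\in\{0,1,\dots,m\}$, where $0$ means staying idle. Given the past and $a_n=i\ge1$, the observation $X_n$ has the known density $f_i$ if $n<\nu$ and an unknown density $g_i\in\mathcal G_i$ if $n\ge\nu$. An environment is an element $G$ of $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$.

**Definition 1.** A density $\bar g_i\in\mathcal G_i$ is an LFL if, for every $g_i\in\mathcal G_i$, the ratio $L^i=\bar g_i(X)/f_i(X)$ is stochastically at least as large under $g_i$ as under $\bar g_i$.

Policies may be randomized, as are the truncations in [16]. Let $U_1,U_2,\dots$ be independent uniform variables and let $\mathcal F_n=\sigma(U_k,a_k,X_k:k\le n)$, with $\mathcal F_0$ trivial. A policy $\Psi$ chooses $a_n$ using $\mathcal F_{n-1}$ and $U_n$, and raises an alarm at a stopping time $\tau\ge1$. We write $\mathsf P_\nu^G$ for the resulting law and $\mathsf P_\infty$ for the law with no change. Lorden's delay and the average run length to false alarm are

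$$
\mathsf{WADD}_G(\Psi)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu^G[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathsf{ARLFA}(\Psi)=\mathsf E_\infty\tau .
$$

A finite delay in the LFL environment forces $\mathsf E_\infty\tau<\infty$ (Lemma 1). With $N_i=\#\{n\le\tau:a_n=i\}$, the pre-change observation ratio is $\mathsf{POR}_i(\Psi)=\mathsf E_\infty N_i/\mathsf E_\infty\tau$. For $\gamma>1$ and $\beta\in(0,1]^m$, call $\Psi$ *feasible* if $\mathsf{ARLFA}\ge\gamma$ and $\mathsf{POR}_i\le\beta_i$ for $i=1,\dots,m$. The problem is

$$
W^*(\gamma,\beta)=\inf_{\Psi\text{ feasible}}\ \sup_{G\in\mathcal G}\mathsf{WADD}_G(\Psi).\tag{2}
$$

*Remark 1.* In [15], [16], the POR is a long-run frequency, so it depends on how the policy is continued after $\tau$. If the policy restarts after each false alarm, that frequency is our ratio, by the renewal reward theorem. If any continuation is allowed, idling after $\tau$ meets every budget, and the problem becomes (2) with $\beta=(1,\dots,1)$. Our results cover both cases. Algorithm 2 also meets the budgets when it is run forever without a threshold, which is the convention used for the algorithms in those papers.

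## III. Robust QCD Algorithms with State-Dependent Experiment Design

The following assumptions are in force throughout.

**Assumption 1.** Every $\mathcal G_i$ has an LFL $\bar g_i$, and $f_i,\bar g_i$ are positive on the observation space of experiment $i$.

**Assumption 2.** With $\ell^i=\log L^i$ and $I_i=\mathsf E_{\bar g_i}\ell^i$, we have $0<I_1\le\dots\le I_m$ and $\mathsf E_{\bar g_i}(\ell^i)^2<\infty$.

We do not need the continuity or the second moments of the likelihood ratios assumed in [16]. Put $L^0=1$, and let $L_n$ be the value of $L^{a_n}$ in slot $n$. We write $\bar{\mathsf P}_\nu,\bar{\mathsf E}_\nu$ for the environment $\bar G=(\bar g_1,\dots,\bar g_m)$. For any policy, define

$$
Y_0=0,\qquad Z_n=\max\{Y_n,1\},\qquad Y_{n+1}=Z_nL_{n+1}.\tag{3}
$$

Then $D_n=\log Z_n$ is the CUSUM statistic.

### A. The Controlled RCUSUM Algorithm

**Algorithm 1 (Controlled RCUSUM).** The parameters are $h>0$, $q\in[0,1]$, and a measurable map $\pi$ from $[1,\infty)$ to the probability vectors on $\{0,\dots,m\}$. For $n=0,1,\dots$:

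1. Draw $a_{n+1}$ from $\pi(Z_n)$ and update (3).
2. Raise an alarm if $Y_{n+1}>h$, and with probability $q$ if $Y_{n+1}=h$.

### B. The Tiered RCUSUM Algorithm

Our second algorithm is an explicit instance of the first. Let

$$
\beta_*=\max_i\beta_i,\qquad x_i=\log\frac{\beta_*}{\beta_i},\qquad j(x)=\max\{i:x_i\le x^+\},\qquad A=\log^+(\gamma\beta_*).
$$

Let $\eta=\min_{i\ge1}\mathsf E_{f_i}\log\frac{2}{1+L^i}$. By Jensen's inequality, $0<\eta\le\log2$.

**Algorithm 2 (Tiered RCUSUM).** Starting from $D_0=0$:

1. If $D_n=0$, perform experiment $j(0)$ with probability $\eta\beta_*$ and stay idle otherwise. If $D_n>0$, perform experiment $j(D_n)$.
2. Set $D_{n+1}=(D_n+\log L_{n+1})^+$ and raise an alarm if $D_{n+1}>A$.

Its delay is described by

$$
u(x)=\int_0^x\frac{ds}{I_{j(s)}},\qquad \Lambda=u(A).
$$

The function $u$ is concave and piecewise linear on $\mathbb R$, with slopes in $[1/I_m,1/I_1]$. Since $t_0=\gamma e^{-A}$, the number $\Lambda$ is the integral in (1).

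### C. Example and Comparison with the $m$E-RCUSUM Algorithm

Suppose $\beta_i=\gamma^{-\theta_i}/(2m)$, where $0=\theta_1\le\dots\le\theta_m\le\theta_{m+1}=1$. Then (1) reads

$$
W^*=\sum_{i=1}^m\frac{\theta_{i+1}-\theta_i}{I_i}\,\log\gamma+O(1),
$$

so every experiment can enter the leading term.

For a comparison with [16], take $m=2$ and $f_1=f_2=\mathcal N(0,1)$. Let the post-change laws be unit-variance Gaussians with means at least $0.5$ and at least $1$, respectively. Then $I_1=1/8$ and $I_2=1/2$. For $\beta_1=1/2$, uniformly over $1/\gamma\le\beta_2<1/2$,

$$
W^*=2\log\gamma+6\log(1/\beta_2)+O(1).
$$

Now let $W$ be the worst-case delay of the 2E-RCUSUM algorithm, with any parameters. Gaussian undershoots are unbounded. After a deep enough undershoot, a phase of experiment 1 or of idling runs to its truncation level with probability arbitrarily close to one. Each truncation level in use, rounded up, is therefore at most $W+1$, and a sojourn below zero lasts at most $(W+1)(W+2)$ slots. Every sojourn follows a use of experiment 2, so $\mathsf{POR}_2\ge(W+2)^{-2}$. Meeting the budget thus requires

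$$
W\ge\beta_2^{-1/2}-2 .
$$

That algorithm pays a polynomial price for a scarce experiment, whereas the optimal price is logarithmic.

## IV. Robust Optimality of the Controlled and Tiered RCUSUM Algorithms

We begin with a lower bound for all policies, then analyze Algorithm 2, and finally prove the two optimality theorems. The letter $C$ denotes positive constants, possibly different at each appearance, that depend only on $m$ and the pairs $(f_i,\bar g_i)$. Put

$$
\xi_n=Z_n-Y_n=(1-Y_n)^+,\qquad M=\mathsf E_\infty\sum_{n<\tau}\xi_n,
$$

where such sums start at $n=0$. Note that $1\le M\le\mathsf E_\infty\tau$.

**Lemma 1.** *Every policy satisfies*

$$
\mathsf E_\infty\sum_{n<\tau}Z_n=\sum_{k\ge0}\mathsf E_\infty\Big[\xi_k\,\bar{\mathsf E}_{k+1}[(\tau-k)^+\mid\mathcal F_k]\Big].\tag{4}
$$

*If $\mathsf{WADD}_{\bar G}\le d$, then*

$$
\mathsf E_\infty\sum_{n<\tau}Z_n\le dM,\qquad \mathsf E_\infty Y_\tau=M,\tag{5}
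$$

*and $\mathsf P_\infty(\tau>n)$ decays geometrically, uniformly over such policies.*

*Proof.* By induction, $Z_n=\sum_{k\le n}\xi_kL_{k+1}\cdots L_n$, and $Y_n$ is the same sum over $k<n$. The product is the density of $\bar{\mathsf P}_{k+1}$ with respect to $\mathsf P_\infty$ on $\mathcal F_n$. This gives (4), as well as

$$
\mathsf E_\infty Y_\tau=\sum_k\mathsf E_\infty\big[\xi_k\bar{\mathsf P}_{k+1}(k<\tau<\infty\mid\mathcal F_k)\big].
$$

Both parts of (5) follow.

For the tail, let $k=\lceil2d\rceil$ and choose $B\ge1$ with $\mathsf P_{\bar g_i}(L^i>B)\le1/(4k)$ for all $i$. Given $\mathcal F_n$, the event that $\tau\le n+k$ and $L_{n+1},\dots,L_\tau\le B$ has $\bar{\mathsf P}_{n+1}$-probability at least $1/4$ on $\{\tau>n\}$. Its $\mathsf P_\infty$-probability is therefore at least $B^{-k}/4$. ∎

**Lemma 2.** *Let $S_n=x+\sum_{k\le n}\log L_k$ under any rule for choosing experiments, and let $c\in\mathbb R$.*

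*(a) Under $\mathsf P_\infty$, the expected number of $n$ with $S_n\ge c$ and $a_{n+1}\ne0$ is at most $e^{x-c}/\eta$.*

*(b) Under any $\mathsf P_1^G$, the expected number of $n$ with $|S_n-c|\le1$ and $a_{n+1}\neq0$ is at most $C$.*

*Proof.* (a) The function $\theta\mapsto-\mathsf E_{f_i}\log(1-\theta+\theta L^i)$ on $[0,1)$ is convex, nonnegative and zero at $0$. Hence it is nondecreasing. Taking $\theta=y/(1+y)$ gives, for $i\ge1$,

$$
\log(1+y)-\mathsf E_{f_i}\log(1+yL^i)\ge\eta\,\mathbf 1\{y\ge1\}.\tag{6}
$$

Sum this along $y=e^{S_n-c}$ and use $\log(1+e^{x-c})\le e^{x-c}$.

(b) The function $\chi(s)=1/(1+e^s)$ is strictly concave in $e^{-s}$. Under $\bar g_i$, the variable $e^{-\ell^i}$ is nonconstant with mean one. So $\chi(s)-\mathsf E_{\bar g_i}\chi(s+\ell^i)$ is positive, and by continuity it is at least $1/C$ on $[-1,1]$. Since $\chi$ is decreasing, the same bounds hold under $g_i$. Sum along $s=S_n-c$ and use $0\le\chi\le1$. ∎

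**Theorem 1.** *Let $\Psi$ be feasible with $\mathsf{WADD}_{\bar G}(\Psi)<\infty$, and put $t=\mathsf E_\infty\tau/M$. Then*

$$
\mathsf{WADD}_{\bar G}(\Psi)\ge\Lambda+t-\frac{\log^+(t/t_0)}{I_1}-C.
$$

*In particular, $W^*\ge\Lambda-C$.*

*Proof.* Let $\delta=\log(t\beta_*)$ and define

$$
v(x)=u(\delta+\min\{x,\log M\})-u(\delta),\qquad \varphi(y)=y\,v(\log y),\qquad\varphi(0)=0 .
$$

The function $v$ is concave, $v(0)=0$, and its right derivative at $x$ lies in $[0,1/I_{j(\delta+x)}]$. Since $y\log(1/y)\le1-y$,

$$
\varphi(Z_n)-\varphi(Y_n)\le\xi_n/I_1 .
$$

In an idle slot, $Y_{n+1}=Z_n$. For $i\ge1$, a change of measure and concavity give

$$
\mathsf E_{f_i}\varphi(zL^i)-\varphi(z)=z\,\mathsf E_{\bar g_i}[v(\log z+\ell^i)-v(\log z)]\le\frac{zI_i}{I_{j(\delta+\log z)}}\le z+\frac{I_m}{I_1t\beta_i}.
$$

The last step holds because either $z<1/(t\beta_i)$, or $\delta+\log z\ge x_i$ and then $j(\delta+\log z)\ge i$.

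We sum these increments up to $\tau$. They are absolutely summable in expectation, by Lemma 1 and the linear growth of $\varphi$. The budgets give $\mathsf E_\infty N_i\le\beta_itM$, so

$$
\mathsf E_\infty\varphi(Y_\tau)\le\mathsf E_\infty\sum_{n<\tau}Z_n\mathbf 1\{a_{n+1}\ne0\}+\frac{(1+mI_m)M}{I_1}.
$$

On the other hand, $\varphi(y)\ge y\,v(\log M)-y\log^+(M/y)/I_1\ge y\,v(\log M)-M/I_1$. Using (5) and $Z_n\ge1$, we obtain

$$
\mathsf{WADD}_{\bar G}(\Psi)\ge\frac{\mathsf E_\infty N_0}{M}+v(\log M)-C.
$$

Next, sum (6) along $y=Z_n$ and use $\log(1+Z_n)-\log(1+Y_n)\le\xi_n$. This gives $\eta\,\mathsf E_\infty(\tau-N_0)\le M$, so $\mathsf E_\infty N_0/M\ge t-1/\eta$.

Finally, $v(\log M)=u(\log(\beta_*\mathsf E_\infty\tau))-u(\delta)$. If $\gamma\beta_*\ge1$, this is at least $\Lambda-\log^+(t/t_0)/I_1$. Otherwise $\Lambda=0\le v(\log M)$. The last assertion holds because $t_0\ge1$ and $t-(\log^+t)/I_1$ is bounded below. ∎

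We turn to Algorithm 2. An *excursion from $x\in[0,A]$* is the walk $S_n$ with $S_0=x$ and $a_{n+1}=j(S_n)$, stopped at $\sigma=\min\{n\ge1:S_n\notin(0,A]\}$. It *succeeds* if $S_\sigma>A$.

**Lemma 3.** *Consider an excursion from $x$.*

*(a) Under $\mathsf P_\infty$, it succeeds with probability at most $e^{x-A}$, and it uses experiment $i$ at most $e^{x-x_i}/\eta$ times on average.*

*(b) Under any $\mathsf P_1^G$, its success probability $p(x)$ satisfies $p(x)\ge1-e^{-x}$ and $p(0)\ge1/C$. Moreover, $\mathsf E_1^G\sigma\le\Lambda p(x)+C$.*

*Proof.* Lemma 2 shows that $\sigma$ has finite mean under all these laws.

(a) The first bound holds because $e^{S_n}$ is a nonnegative martingale. The second is Lemma 2(a), since experiment $i$ is used only when $S_n\ge x_i$.

(b) By the LFL property, $e^{-S_n}$ is a supermartingale, so $1-p(x)\le e^{-x}$. Conditioning on the first step then gives $p(0)\ge\min_i\mathsf E_{\bar g_i}(1-e^{-\ell^i})^+>0$.

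Let $\bar u(s)=u(\min\{s,A\})$. It has at most $m$ kinks $c$, and its slope drops by at most $1/I_1$ at each. For $s\in[0,A]$, the number $1/I_{j(s)}$ is a supergradient at $s$. Hence, for all real $l$,

$$
\bar u(s+l)-\bar u(s)\ge\frac{l}{I_{j(s)}}-\frac1{I_1}\sum_c\big(|l|-|s-c|\big)^+ .
$$

Put $\rho(r)=\max_i\mathsf E_{\bar g_i}(|\ell^i|-r)^+$. Under $\bar G$, the conditional drift of $\bar u(S_n)$ before $\sigma$ is at least $1-I_1^{-1}\sum_c\rho(|S_n-c|)$. The same holds under $G$, because $\bar u$ is nondecreasing.

The function $\rho$ is nonincreasing, and $\sum_{r=0}^\infty\rho(r)<\infty$ by Assumption 2. Lemma 2(b) therefore gives $\mathsf E_1^G\sum_{n<\sigma}\rho(|S_n-c|)\le C$. Since $\bar u(x)\ge0$,

$$
\mathsf E_1^G(\sigma\wedge n)\le\mathsf E_1^G\bar u(S_{\sigma\wedge n})+C\le\Lambda\big(p(x)+\mathsf P_1^G(\sigma>n)\big)+C .
$$

Let $n\to\infty$. ∎

**Theorem 2.** *Algorithm 2 is feasible for all $\gamma$ and $\beta$. When it is run without a threshold, its long-run pre-change frequency of experiment $i$ is also at most $\beta_i$.*

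*Proof.* The algorithm repeats independent cycles. A cycle is an excursion from $0$ with probability $\eta\beta_*$, and one idle slot otherwise. By Lemma 3(a), a cycle raises a false alarm with probability at most $\eta\beta_*e^{-A}\le1/\gamma$. It uses experiment $i$ at most $\beta_*e^{-x_i}=\beta_i$ times on average, and this bound also holds for $A=\infty$. Cycles last at least one slot, so Wald's identity and the renewal reward theorem give the claims. ∎

**Theorem 3.** *For all $\gamma$ and $\beta$, Algorithm 2 satisfies $\sup_G\mathsf{WADD}_G\le\Lambda+C/\beta_*$.*

*Proof.* Fix $G$, and let $w_x$ be the mean post-change time to an alarm from $D=x$. Wald's identity and Lemma 3(b) give

$$
w_0\le\frac{1+\eta\beta_*(\Lambda p(0)+C)}{\eta\beta_*p(0)}\le\Lambda+\frac C{\beta_*}.
$$

For $0<x\le A$, we have $w_x\le\Lambda p(x)+C+(1-p(x))w_0\le\Lambda+C/\beta_*$. The conditional delay depends on the past only through $D_{\nu-1}$. ∎

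Theorems 1–3 show that Algorithm 2 is optimal to within $C/\beta_*$, however small the other budgets are. To state the exact result, we need one more notion.

**Definition 2.** Let $R_n=L_1\cdots L_n$, with $R_0=1$. A *ladder test* chooses experiments as a policy does and ends, with or without an alarm, at a stopping time $\sigma\ge1$. We require that $\sigma$ be finite almost surely under $\mathsf P_\infty$ and $\bar{\mathsf P}_1$, and that $R_n>1$ for $1\le n<\sigma$. Let $\alpha$ and $p>0$ be its alarm probabilities under these two laws, and let $n_i$ be its mean number of uses of experiment $i$ under $\mathsf P_\infty$. Put

$$
s=\max\Big\{\gamma\alpha,\ \max_{i\ge1}\frac{n_i}{\beta_i}\Big\},\qquad T=\inf_{\text{ladder tests}}\frac sp .
$$

The constraints allow the test to be run once per $s$ slots on average. Thus $T$ measures the wait for a test that succeeds.

**Theorem 4.** *For every $\gamma>1$ and $\beta\in(0,1]^m$, there are $h,q,\pi$ for which the controlled RCUSUM policy $\Psi^*$ is feasible and*

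$$
\mathsf{WADD}_G(\Psi^*)\le\mathsf{WADD}_{\bar G}(\Psi^*)=W^*(\gamma,\beta)\le\mathsf{WADD}_{\bar G}(\Psi)
$$

*for all $G\in\mathcal G$ and all feasible $\Psi$. This policy idles only when $D_n=0$. Moreover,*

$$
W^*(\gamma,\beta)=\min\big\{\bar{\mathsf E}_1\sigma/p:\ \text{ladder tests with }\mathsf E_\infty\sigma\ge s\big\}.\tag{7}
$$

*Proof.* We use Lagrange duality in the following form [20, Sec. 8.6]. Let $c_0,\dots,c_k$ be affine functions on a convex set, and suppose $c_1,\dots,c_k$ are all positive at some point of the set. If $\sup\{c_0:c_1,\dots,c_k\ge0\}$ is finite, it equals $\min_{\lambda\ge0}\sup(c_0+\sum_i\lambda_ic_i)$, and the minimum is attained.

Fix $d>1$. Let $\mathcal C_d$ be the class of policies with $\mathsf{WADD}_{\bar G}\le d$. Let $\Gamma(d)$ be the supremum of $\mathsf E_\infty\tau$ over its members that meet the budgets, which is finite by Lemma 1. Steps 1–5 construct a controlled RCUSUM policy that attains $\Gamma(d)$ and has worst-case delay $d$ over $\mathcal G$.

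*Step 1: Pricing the budgets.* Policies can be mixed using $U_1$, so the vectors $(\mathsf E_\infty N_i)_{i=0}^m$ arising from $\mathcal C_d$ form a convex set. Idling once and stopping meets every budget strictly. Let $\lambda_1,\dots,\lambda_m$ be the resulting multipliers, and let $\lambda_0=0$. For a scale $\kappa>0$ chosen below, set

$$
r_i=\kappa\Big(1+\sum_{k=1}^m\lambda_k\beta_k-\lambda_i\Big),\qquad V(\Psi)=\mathsf E_\infty\sum_{n=1}^{\tau}r_{a_n}.
$$

Then $r_0=\max_ir_i>0$, and

$$
\sup_{\mathcal C_d}V=\kappa\Gamma(d),\qquad V(\Psi)\ge\kappa\,\mathsf E_\infty\tau\ \text{ whenever }\Psi\text{ meets the budgets}.\tag{8}
$$

*Step 2: A Bellman equation.* For $y\ge0$, define

$$
J(y)=\sup_{\mathcal C_d}\big[V+y(d-\bar{\mathsf E}_1\tau)\big],\qquad H(y)=\max\{dy,J(y)\},
$$

$$
Q_i(y)=r_i-y+\mathsf E_{f_i}H(yL^i),\qquad Q=\max_{0\le i\le m}Q_i ,
$$

where $Q_0(y)=r_0-y+H(y)$. These functions are convex and Lipschitz. The slopes of $J$ lie in $[0,d-1]$, and $J(0)=\kappa\Gamma(d)>0$. Hence $J(y)-dy$ has a unique zero $h>0$, and it is positive below $h$ and negative above. We claim that

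$$
J(y)=\min_{z\ge y}Q(z).\tag{9}
$$

Let $\mathcal C'$ be the class of policies that obey the delay bound for all $\nu\ge2$. After its first slot, such a policy almost surely either stops or continues as a member of $\mathcal C_d$. Let $V'$ and $w'$ be the reward and the mean $\bar{\mathsf P}_1$-duration of this continuation, both zero if it stops. Since $\bar{\mathsf E}_1\tau=1+\mathsf E_\infty[L_1w']$,

$$
V+z(d-\bar{\mathsf E}_1\tau)=\mathsf E_\infty\big[r_{a_1}-z+V'+zL_1(d-w')\big]\le Q(z).
$$

We can approach equality by taking a maximizing $a_1$ and a continuation that nearly attains $H(zL_1)$. This choice can be made measurably, because $J$ is the supremum of countably many of its defining affine functions. Thus $Q(z)$ is the supremum of the left side over $\mathcal C'$.

The class $\mathcal C'$ is closed under mixing, and $\mathcal C_d$ is the part of it where $\bar{\mathsf E}_1\tau\le d$. This constraint is strict for $\tau=1$. Duality, with multiplier $z-y$, proves (9).

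Since $Q(0)=r_0+J(0)>J(0)$, a minimizer $b$ of $Q$ is positive. Replacing $\kappa$ by $\kappa/b$ replaces $J(y)$ by $J(by)/b$, and likewise for $H$ and $Q_i$. We may thus assume $b=1$. By convexity,

$$
J(y)=Q(y\vee1).\tag{10}
$$

In particular, $Q_0(1)\le H(1)$, which means $r_0\le1$. For $1<z\le h$ it follows that $Q_0(z)<H(z)=Q(z)$, so idling is not a maximizer there.

*Step 3: Occupation measures.* For $\Psi\in\mathcal C_d$, let $\mu_{\rm a}$ be the $\mathsf P_\infty$-law of $Y_\tau$, and let

$$
\mu_i(B)=\mathsf E_\infty\sum_{n<\tau}\mathbf 1\{Y_n\in B,\ a_{n+1}=i\},\qquad 0\le i\le m.
$$

Let $P_i(y,\cdot)$ be the pre-change law of $(y\vee1)L^i$, and let $\delta_y$ be the unit mass at $y$. Then

$$
\mu_{\rm a}+\sum_i\mu_i=\delta_0+\sum_i\mu_iP_i.\tag{11}
$$

The functions $\Delta_i(y)=H(y)-Q_i(y\vee1)$ and $\Delta_{\rm a}(y)=H(y)-dy$ are continuous and nonnegative. Integrating $H$ against (11) and using (5) gives

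$$
\int\Delta_{\rm a}\,d\mu_{\rm a}+\sum_i\int\Delta_i\,d\mu_i+\Big(dM-\mathsf E_\infty\sum_{n<\tau}Z_n\Big)=J(0)-V(\Psi).\tag{12}
$$

Every term on the left is nonnegative. Take policies in $\mathcal C_d$ that meet the budgets and have $\mathsf E_\infty\tau\to\Gamma(d)$. By (8), every term in (12) tends to zero.

The measures have bounded masses and first moments by (5), so they converge weakly along a subsequence. We keep the same symbols for the limits. Equation (11) persists, since each $P_i$ preserves bounded continuous functions. The limits also have the following properties.

* The total mass of $\sum_i\mu_i$ is $\Gamma(d)$, and that of $\mu_i$ is at most $\beta_i\Gamma(d)$ for $i\ge1$.
* Each measure is carried by the zero set of its $\Delta$. So $\mu_{\rm a}$ is carried by $[h,\infty)$, and $\mu_i$ by the points $y\le h$ with $Q_i(y\vee1)=Q(y\vee1)$.
* The last term on the left of (12) vanishes:

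$$
\sum_i\int(y\vee1)\,d\mu_i=d\sum_i\int(1-y)^+\,d\mu_i.\tag{13}
$$

To justify (13), note that $dy\le H(y)\le J(0)+dy$ gives $\Delta_i(y)\ge y-r_0-J(0)$ for $y\ge1$. As $\int\Delta_i\,d\mu_i\to0$ along the sequence, the function $y$ is uniformly integrable.

*Step 4: The policy.* Let $\tilde\mu_i$ be the image of $\mu_i$ under $y\mapsto y\vee1$, and let $\tilde\mu=\sum_i\tilde\mu_i$. Put $\pi_i=d\tilde\mu_i/d\tilde\mu$, in a version such that $\pi(z)$ charges only maximizers of $i\mapsto Q_i(z)$ for every $z\ge1$. Let

$$
q=\frac{\mu_{\rm a}\{h\}}{\mu_{\rm a}\{h\}+\sum_i\mu_i\{h\}},
$$

with $0/0=1$. These parameters define a controlled RCUSUM policy $\Psi_d$. By Step 2, it idles only at $Z_n=1$.

Let $\mathcal K$ be the pre-change transition kernel of $Z_n$ under $\Psi_d$, killed at the alarm. Equation (11) gives $\tilde\mu=\delta_1+\tilde\mu\mathcal K$, and hence

$$
\tilde\mu=\sum_{n<k}\delta_1\mathcal K^n+\tilde\mu\mathcal K^k\quad\text{for all }k.
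$$

So the chain started at $1$ has a finite mean lifetime. From any $z\in(1,h]$, it is killed or reaches $1$ almost surely, by Lemma 2(a). The mass of $\tilde\mu\mathcal K^k$ therefore tends to zero, and $\tilde\mu$ is the occupation measure of $Z_n$. By (11), $\sum_i\mu_i$ is that of $Y_n$ before the alarm.

It follows that $\Psi_d$ meets the budgets and has $\mathsf E_\infty\tau=\Gamma(d)$. By (13), it also has $\mathsf E_\infty\sum_{n<\tau}Z_n=dM$.

*Step 5: Its delay in every environment.* Consider $\Psi_d$ after a change to $\bar G$. Let $w(y)$ be its mean remaining time at $Y_n=y$, before the alarm decision. Let $w_c(z)$ be its mean remaining time given that it continues with $Z_n=z$. Since $\xi_k>0$ implies $Z_k=1$, equation (4) and Step 4 give $w_c(1)=d$. We show that the one-sided derivatives of $H$ satisfy

$$
H'_-(y)\le d-w(y)\le H'_+(y),\qquad y>0.\tag{14}
$$

Let $y\in(1,h]$ and $\pi_i(y)>0$. By (10), $Q_i\le H$ on $(1,\infty)$, with equality at $y$. The one-sided derivatives of $Q_i$ at $y$ are $-1+\mathsf E_{\bar g_i}H'_\pm(yL^i)$. Therefore

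$$
H'_-(y)\le-1+\mathsf E_{\bar g_i}H'_-(yL^i),\qquad H'_+(y)\ge-1+\mathsf E_{\bar g_i}H'_+(yL^i).\tag{15}
$$

Now start from any $y>0$, and let $\zeta\ge0$ be the first time at which there is an alarm or $Y_n\le1$. Its mean is finite by Lemma 2(b). Let $\Theta=d$ if there is an alarm at $\zeta$, and $\Theta=0$ otherwise. Since $w_c(1)=d$, we have $d-w(y)=\bar{\mathsf E}_1[\Theta-\zeta]$.

With an alarm, $Y_\zeta\ge h$, so $H'_+(Y_\zeta)=d$. Without one, $0<Y_\zeta\le\min\{1,h\}$, so $H'_-(Y_\zeta)=0$ by (10). In both cases $H'_-(Y_\zeta)\le\Theta\le H'_+(Y_\zeta)$. Optional stopping in (15) now proves (14).

Since $H$ is convex, (14) shows that $w$ is nonincreasing. Together, (14) and (15) also give $d-w_c(z)\ge H'_-(z)\ge0$ for $z\in(1,h]$. By monotonicity of $w$ and the LFL property, every $G$ satisfies

$$
1+\sum_i\pi_i(z)\,\mathsf E_{g_i}w(zL^i)\le1+\sum_i\pi_i(z)\,\mathsf E_{\bar g_i}w(zL^i)=w_c(z).
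$$

Thus $w_c(Z_n)\mathbf 1\{\tau>n\}+n\wedge\tau$ is a $\mathsf P_\nu^G$-supermartingale for $n\ge\nu-1$. The conditional delay is therefore at most $w_c(Z_{\nu-1})\le d$. Equality holds for $G=\bar G$ and $\nu=1$.

*Step 6: Choosing $d$.* Now let $d$ be the infimum of $\mathsf{WADD}_{\bar G}$ over feasible policies. It is finite by Theorems 2 and 3. A policy with delay at most $1+\epsilon$ satisfies

$$
\mathsf P_\infty(\tau>n+1\mid\mathcal F_n)\le\sqrt\epsilon+\max_i\mathsf P_{f_i}(L^i<\sqrt\epsilon),
$$

so its run length tends to $1$ as $\epsilon\to0$. Since $\gamma>1$, we have $d>1$, and Steps 1–5 apply.

Take a feasible policy with delay at most $d+\epsilon$, where $\epsilon\le1$. After each slot, force an alarm independently with probability $\epsilon'=\epsilon/(d+\epsilon-1)$. The new delay is at most $1+(1-\epsilon')(d+\epsilon-1)=d$. The value of $V$ changes by at most $\epsilon'\max_i|r_i|\,\mathsf E_\infty\tau^2$, which tends to zero with $\epsilon$ by Lemma 1.

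By (8), $\Gamma(d)\ge\gamma$. Hence $\Psi^*=\Psi_d$ is feasible and $W^*=d$. This proves the saddle-point inequalities.

*Step 7: Formula (7).* Run $\Psi^*$ until an alarm or the first $n\ge1$ with $Y_n\le1$. This is a ladder test, and $\Psi^*$ repeats it independently until an alarm. Wald's identity and (5) give

$$
W^*=\frac{\bar{\mathsf E}_1\sigma}{p},\qquad \mathsf E_\infty\tau=\frac{\mathsf E_\infty\sigma}{\alpha},\qquad \mathsf{POR}_i=\frac{n_i}{\mathsf E_\infty\sigma},\qquad M=\frac p\alpha.\tag{16}
$$

Feasibility means $\mathsf E_\infty\sigma\ge s$, so this test attains the value $W^*$ in (7).

Conversely, take any ladder test with $\mathsf E_\infty\sigma\ge s$ and any $d>\bar{\mathsf E}_1\sigma/p$. Use the functions of Step 2 for this $d$. By (10), $Q(R_0)=J(0)$ and $Q(R_n)\le H(R_n)$ for $1\le n<\sigma$. Also $\mathsf E_\infty\sigma\le\mathsf E_\infty\sum_{n<\sigma}R_n=\bar{\mathsf E}_1\sigma<\infty$. Summing the conditional increments of $H(R_n)$ gives

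$$
\mathsf E_\infty\sum_{n=1}^{\sigma}r_{a_n}-\bar{\mathsf E}_1\sigma+\mathsf E_\infty H(R_\sigma)\le J(0).
$$

The first term is at least $\kappa\,\mathsf E_\infty\sigma$, and the third is at least $dp+(1-\alpha)J(0)$. Hence $\Gamma(d)\ge\mathsf E_\infty\sigma/\alpha\ge\gamma$. So $\Psi_d$ is feasible and $W^*\le d$, which proves (7). ∎

We now combine the preceding results to prove (1).

**Theorem 5.** *For all $\gamma>1$ and $\beta\in(0,1]^m$,*

$$
\frac{t_0}{m+1}\le T\le Ct_0,\qquad -C\le W^*(\gamma,\beta)-\Lambda-T\le C(1+\log t_0).
$$

*Consequently, $W^*/(\Lambda+T)\to1$ as $\gamma\to\infty$, uniformly over $\beta\in(0,1]^m$.*

*Proof.* *Bounds on $T$.* A ladder test that idles in its first slot ends there, with the same law under both hypotheses. Therefore

$$
p\le\alpha+\mathsf P_\infty(a_1\ne0)\le\alpha+\sum_{i\ge1}n_i\le s(1/\gamma+m\beta_*)\le(m+1)s/t_0 .
$$

For the upper bound, idling once and raising an alarm gives $s/p=\gamma$. An excursion from $0$ gives $s/p\le C/\beta_*$ by Lemma 3.

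*Lower bound on $W^*$.* Apply Theorem 1 to $\Psi^*$. By (16), $t=\mathsf E_\infty\sigma/p\ge T$. The bounds on $T$ give

$$
\log^+(t/t_0)\le C+\log\big(1+(m+1)(t-T)\big)\le C+I_1(t-T).
$$

Hence $W^*\ge\Lambda+T-C$.

*Upper bound on $W^*$.* Take a ladder test with $s/p\le T+1$. Delete its idle slots after the first, which supply only random numbers. Then condition $U_1$ on the complement of the event that the test idles in slot 1 and raises no alarm. Neither operation changes $s/p$. Now

$$
1\le p+\sum_{i\ge1}n_i\le p+m\beta_*(T+1)p\le Cp,
$$

so $p\ge1/C$.

Let $K=\min\{\gamma,2t_0^2\}$, and let $E$ be the event that $R_n>K$ for some $n\le\sigma$. Off $E$, leave the test unchanged. On $E$, interrupt it at the first such $n$ and proceed as follows.

* If $R_n>\gamma$, raise an alarm.
* Otherwise $K=2t_0^2<\gamma$, so $t_0=1/\beta_*$ and $x=\log(\beta_*R_n)$ lies in $(\log(2t_0),A]$. Run an excursion from $x$, and raise an alarm if it succeeds.

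The total likelihood ratio exceeds $1/\beta_*\ge1$ while the excursion continues, and exceeds $\gamma$ if it succeeds. The result is thus a ladder test, whose quantities we mark with primes.

Let $p_1\ge p$ be the $\bar{\mathsf P}_1$-probability that $E$ occurs or the original test raises an alarm. At the interruption time, $\mathsf E_\infty[R_n;E]=\bar{\mathsf P}_1(E)\le p_1$. With Lemma 3, this gives

$$
\alpha'\le\alpha+\frac{p_1}{\gamma},\qquad n_i'\le n_i+\frac{\beta_ip_1}{\eta},\qquad p'\ge\Big(1-\frac1{2t_0}\Big)p_1 .
$$

It follows that

$$
\frac{s'}{p'}\le\Big(T+1+\frac1\eta\Big)\Big(1+\frac1{t_0}\Big)\le T+C .
$$

Until the original test ends or is interrupted, $\log R_n$ stays in $[0,\log K]$. By Lemma 2(b), this phase has mean $\bar{\mathsf P}_1$-length at most $C(1+\log K)$. By Lemma 3(b), the excursion adds at most $\Lambda p'+C$. Since $p'\ge1/C$,

$$
\bar{\mathsf E}_1\sigma'/p'\le\Lambda+C(1+\log t_0).
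$$

Finally, run this test with probability $1/(1+s')$, and otherwise idle once without an alarm. The mixture satisfies the constraint in (7). Hence

$$
W^*\le\frac{s'+\bar{\mathsf E}_1\sigma'}{p'}\le\Lambda+T+C(1+\log t_0).
$$

*Uniform convergence.* We have $\Lambda+T\ge\log(\gamma/t_0)/I_m+t_0/(m+1)$. Treating $t_0\le\log\gamma$ and $t_0>\log\gamma$ separately shows that $(1+\log t_0)/(\Lambda+T)\to0$ uniformly in $\beta$. ∎

## V. Conclusion

Robust QCD with experiment budgets has an exactly minimax solution whose only memory is one CUSUM statistic computed from the LFLs. Up to the remainder in (1), its delay is a waiting time of order $t_0$ plus the time needed to climb each evidence level with the best experiment affordable there. The tiered algorithm is explicit and is within $C/\beta_*$ of the optimum for every false alarm constraint.

Two questions remain. The exact selection rule $\pi$ is obtained by an existence argument, and we have no closed form for it. We also do not know whether the $\log t_0$ remainder in Theorem 5 is necessary when all budgets vanish.
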